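# The Price of an Analytic Permutation Test: A Sharp Threshold for Balanced Hilbert-Norm Statistics

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Monte Carlo permutation test needs about $1/\alpha$ permutations to reject at level $\alpha$. The analytic permutation test of Kashlak, Myroshnychenko and Spektor replaces them with an upper bound on the p-value, at the cost of a larger critical value. We determine how much of this cost is unavoidable for the balanced two sample test in a Hilbert norm. Assuming $\mathrm P\ne\mathrm{NP}$, the worst-case answer is a factor of $\sqrt{\pi/2}$.

For each $\rho>\sqrt{\pi/2}$, we give a deterministic polynomial-time conservative test that rejects whenever the statistic exceeds $\rho$ times the exact critical value. This holds at all levels between $e^{-cn}$ and $\alpha_0$, where $n$ is the sample size and $c,\alpha_0>0$ depend only on $\rho$. For $\rho<\sqrt{\pi/2}$, known hardness of the little Grothendieck problem rules out such a test. Our main tool extends Nesterov's $\pi/2$ theorem from the maximum of a positive semi-definite quadratic form in signs to its tail probabilities. Under the same assumption, the factor is at least $\pi/2$ for the $L^1$ and trace norms, and no finite factor is possible for $L^q$ or Schatten norms with $2<q<\infty$.

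## 1 Introduction

Permutation tests are exact under exchangeability, but their p-values are averages over exponentially many relabellings. Sampling the relabellings works well at conventional levels. It becomes expensive when a multiple testing correction makes the level very small, especially if the observations are curves or operators.

Kashlak, Myroshnychenko and Spektor (2020), henceforth KMS, proposed to bound the p-value by Kahane–Khintchine inequalities instead. They observed that such bounds lose power, and they introduced an empirical beta transform to recover it. This raises the question of how close an efficiently computable bound can come to the exact test while remaining valid. Better constants do not settle it. Any valid bound that sees the data only through the sample covariance can overstate the critical value by a factor of order $\sqrt{\log(1/\alpha)}$.

In this article, we allow the bound to be any polynomial-time function of the data. For balanced samples and a Hilbert norm, Section 2.2 shows that the infimum of the achievable factors is
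$$\sqrt{\pi/2}=1.2533\ldots$$
unless $\mathrm P=\mathrm{NP}$. This is a worst-case statement over data sets of any size and dimension, for levels between $e^{-cn}$ and a small constant. Section 2.3 gives lower bounds for other norms used by KMS, and Section 2.4 describes the algorithm. Section 3 shows that the same threshold holds for their synchronized $k$ sample statistic when $k$ is part of the input.

Previous statistical work on fast permutation testing includes approximations to small p-values (Segal et al., 2018; Peschel et al., 2026), concentration bounds (Kim et al., 2022), and permutation of bins (Domingo-Enrich et al., 2025). For independent signs, the tail of a linear form can be computed to relative error (Gopalan et al., 2011). The tail of a quadratic form can be computed to additive error, while relative error is NP-hard (De et al., 2013). Dilworth and Montgomery-Smith (1993) and Latała (1999) describe such tails up to absolute constants in the threshold and the exponent, which is too coarse to identify a sharp factor.

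A sharp factor is known for the *maximum* of a positive semi-definite form over signs. It can be approximated within $\pi/2$ (Rietz, 1974; Nesterov, 1998), and doing better is NP-hard (Briët et al., 2015). Our lower bounds are short reductions from this and related hardness results. The main work is to show that the Hilbert-norm lower bound is attained, that is, that small tail probabilities require no larger factor than the maximum does. To our knowledge this is new.

Section 4 gives the example for covariance bounds. Appendix A contains the necessary inequalities, and Appendix B contains the proofs of the main theorems.

## 2 Two sample testing

### 2.1 Analytic tests and their loss

Let $n=2m$, and let $X_1,\ldots,X_n$ be vectors or matrices with rational entries. The first $m$ form the first sample. Let $\varepsilon$ be uniform on the sign vectors with $\sum_i\varepsilon_i=0$, and put
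$$
T=\Big\|\sum_{i=1}^n\varepsilon_iX_i\Big\|,\qquad
T_0=\Big\|\sum_{i\le m}X_i-\sum_{i>m}X_i\Big\|,\qquad
p(t)=\mathrm P(T\ge t).
$$
The exact p-value is $p(T_0)$, and the exact critical value is $t_\alpha=\min\{t:\mathrm P(T>t)\le\alpha\}$. Thus $t>t_\alpha$ if and only if $p(t)\le\alpha$.

**Definition 2.1 (Analytic Test).** An *analytic test* is a deterministic polynomial-time algorithm that maps the labelled data to a number $\hat p\ge p(T_0)$. It has *loss* $\rho$ if there are $c_0,\alpha_0>0$ such that, for all data sets and all $\alpha\in[e^{-c_0n},\alpha_0]$,
$$T_0>\rho\,t_\alpha\quad\Longrightarrow\quad\hat p\le\alpha .$$

Every analytic test is valid under exchangeability. The loss concerns small levels because a fixed number of sampled permutations suffices to test at a fixed level.

### 2.2 Hilbert spaces

Here the norm is the Euclidean norm $|\cdot|$ on $\mathbb R^d$, and $d$ is part of the input. This covers the $L^2$ norm of discretized curves and the Hilbert–Schmidt norm of covariance matrices.

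**Theorem 2.2 (Lower Bound).** *Assume $\mathrm P\ne\mathrm{NP}$. Let $1\le\rho<\sqrt{\pi/2}$ and $0<\beta<1$. There is $c>0$ such that no polynomial-time algorithm distinguishes, for all large $n$, between data sets with*
$$
p(T_0)\ge\exp(-n^\beta)\qquad\text{and data sets with}\qquad p(T_0/\rho)\le\exp(-cn).\tag{1}
$$

Hence every analytic test reports $\hat p\ge\exp(-n^\beta)$ on some data sets whose exact p-value is exponentially small, even after the observed statistic is divided by $\rho$. Any factor above $\sqrt{\pi/2}$ removes this obstruction.

**Theorem 2.3 (Matching Test).** *For every $\rho>\sqrt{\pi/2}$, there are $C,c>0$ and a deterministic polynomial-time algorithm with the following property. Given the data and $t>0$ with $t^2$ rational, it returns $\hat p(t)$ such that*
$$
p(t)\le\hat p(t)\le C\,p(t/\rho)^{1+c}+Ce^{-cn}.
$$

**Corollary 2.4 (Sharp Threshold).** *For the Euclidean norm, there is an analytic test with loss $\rho$ for every $\rho>\sqrt{\pi/2}$. Unless $\mathrm P=\mathrm{NP}$, there is none for any $\rho<\sqrt{\pi/2}$.*

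Theorem 2.3 is deduced from a result for independent signs $\xi_1,\ldots,\xi_n$, which has no additive term. For $x_1,\ldots,x_n\in\mathbb R^d$, write
$$
S=\sum_{i=1}^n\xi_ix_i,\qquad Q(t)=\mathrm P(|S|\ge t).
$$

**Theorem 2.5 (A $\pi/2$ Theorem for Tails).** *For every $\rho>\sqrt{\pi/2}$, there are $C,c>0$ and a deterministic polynomial-time algorithm with the following property. Given rational $x_1,\ldots,x_n$ and $t>0$ with $t^2$ rational, it returns $\hat Q(t)$ such that*
$$
Q(t)\le\hat Q(t)\le C\,Q(t/\rho)^{1+c}.
$$

In particular, the algorithm distinguishes $Q(t)>0$ from $Q(t/\rho)=0$. This special case is Nesterov's approximation of $\max|S|^2$, with an arbitrarily small excess over $\pi/2$.

**Remark 2.6 (Kernels).** A rational positive semi-definite matrix is the Gram matrix of rational vectors that can be found in polynomial time. Indeed, take an $LDL^{\mathsf T}$ factorization and use binary expansions to write each diagonal entry as a sum of rational squares. Theorem 2.3 therefore applies to the biased maximum mean discrepancy statistic (Gretton et al., 2012) with any such Gram matrix.

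**Remark 2.7 (Randomized Tests).** Suppose that a randomized polynomial-time rule computes a critical value $\hat t$ from the unlabelled data. Suppose also that it is valid, meaning that $\mathrm P(T>\hat t\,)\le\alpha$ over both sources of randomness. Then $\mathrm P(\hat t<T_0)\,p(T_0)\le\alpha$. At $\alpha=\frac13\exp(-n^\beta)$, it rejects data of the first kind in (1) with probability at most $1/3$. By the reduction for Theorem 2.2, it cannot reject all data of the second kind with probability $2/3$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$. This applies to any valid version of the empirical beta transform.

### 2.3 Commutative and non-commutative $L^q$ spaces

Let $\gamma_q=(\mathrm E|Z|^q)^{1/q}$ for a standard normal $Z$, so that $\gamma_1=\sqrt{2/\pi}$ and $\gamma_2=1$.

**Theorem 2.8 (Other Norms).** *Assume $\mathrm P\ne\mathrm{NP}$ and let $\rho\ge1$. The conclusion of Theorem 2.2 holds for the $\ell^q$ norm on vectors, and for the $q$-Schatten norm on positive definite matrices, in the following cases:*

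**a.** *$1\le q\le2$ and $\rho<1/(\gamma_1\gamma_q)$;*

**b.** *$2<q<\infty$ and $\rho$ is arbitrary.*

*For the operator norm on positive definite matrices, it holds for $\rho<\sqrt{\pi/2}$, and for every $\rho$ under the Exponential Time Hypothesis.*

For the trace norm, which gave KMS the most power on their vowel data, the loss is therefore at least $\pi/2$.

### 2.4 A log-determinant relaxation

We now describe the algorithm for Theorem 2.5, with the vectors rescaled so that $t=1$. For a positive semi-definite matrix $\Sigma$ and $\lambda\ge0$, define
$$
F_\lambda(\Sigma)=\sum_{i=1}^n\log\cosh(\lambda\sigma_i)+\frac12\log\det(I_d+\lambda^2\Sigma),
\qquad
\sigma_i^2=x_i^{\mathsf T}(I_d+\lambda^2\Sigma)x_i.\tag{2}
$$
This function is nondecreasing in $\lambda$. It is concave in $\Sigma$ because $s\mapsto\log\cosh\sqrt s$ is concave.

If $Q(1)\ge e^{-h}$, then the second moment matrix of $S/|S|$ given $|S|\ge1$ satisfies $F_\lambda(\Sigma)\ge\lambda^2-h$ for every $\lambda$ (Lemma A.1). Proposition A.2 gives a converse with the threshold lowered to about $\sqrt{2/\pi}$, provided that $\Sigma$ has at most one large eigenvalue. Algorithm 1 removes the other large eigenvalues by guessing the value of $S/|S|$ along a bounded number of directions. Its constants $\delta,N,\Delta,h_2$ depend only on $\rho$ and are fixed in Appendix B.

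> **Algorithm 1: The Search at Level $e^{-h}$**
>
> Put $h'=h+h_2+2$. A *node* of depth $j$ consists of orthonormal vectors $v_1,\ldots,v_{jN}$ and numbers $s_1,\ldots,s_{jN}\in\Delta\mathbb Z$ with $\sum s_l^2\le1$. Starting from the empty node, process each node as follows.
>
> 1. Consider the following constraints on a positive semi-definite $\Sigma$ of trace one:
> $$F_\lambda(\Sigma)\ge\lambda^2-h-h_2\quad\text{for all integers }\lambda^2\in[0,h'/\delta],$$
> $$|v_l^{\mathsf T}\Sigma v_{l'}-s_ls_{l'}|\le2\Delta\quad\text{for all }l,l'.$$
> Either certify that they are infeasible and discard the node, or find such a $\Sigma$ that violates the first family by at most $1$ and the second by at most $\Delta$.
>
> 2. Append $N$ orthonormal vectors so that $u^{\mathsf T}\Sigma u\le2/N$ for every unit $u$ orthogonal to $v_1,\ldots,v_{(j+1)N}$.
>
> 3. If $j=N^2-1$, accept. Otherwise, create one child for each admissible choice of the $N$ new numbers $s_l$.
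>
> If no node accepts, reject.

Several ingredients have precedents. The concavity of $\log\cosh\sqrt s$ underlies the variational bounds of Jaakkola and Jordan (2000) and Nickisch and Seeger (2009). Risteski and Li (2016) control the entropy of Gaussian sign rounding. Conditioning to reduce covariance appears in Barak et al. (2011) and Eldan (2020).

## 3 k sample testing

Let $X^{(1)},\ldots,X^{(k)}\in\mathbb R^m$ be $k$ samples of real observations. Write a balanced sign vector of length $n=2m$ as $\varepsilon=(\varepsilon',\varepsilon'')$. The synchronized statistic in Theorem 3.1 of KMS is
$$
T^2=\sum_{i<j}\big(\langle X^{(i)},\varepsilon'\rangle+\langle X^{(j)},\varepsilon''\rangle\big)^2 .
$$
Its observed value $T_0$ corresponds to $\varepsilon'=(1,\ldots,1)=-\varepsilon''$. As before, $p(t)=\mathrm P(T\ge t)$ with the data held fixed.

**Theorem 3.1 (Synchronized Statistic).** *Theorems 2.2 and 2.3 hold for this tail probability, with $k$ part of the input.*

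Thus the threshold appears even for univariate responses when there are many groups.

## 4 An example: covariance bounds

Suppose that a bound $B(t)\ge p(t)$ holds for all data and depends on the data only through $n$ and the sample covariance. We show that $B(T_0)$ has no finite loss, even for real data.

Let $\varepsilon^0$ be the observed labelling and fix $a>3$. Take $X_i=Y_i+a\varepsilon_i^0/n$, where $Y_1=1$, $Y_2=-1$ and all other $Y_i$ are zero. Then $T_0=a$, and the data are centred with sum of squares $V=2+a^2/n$. Since $T\le2+a|\langle\varepsilon,\varepsilon^0\rangle|/n$, we have $t_\alpha<3$ for every fixed $\alpha$ and all large $n$.

A data set with $m$ copies of each of $\pm\sqrt{V/n}$ has the same sample variance. The central limit theorem for this second data set gives
$$
\liminf_{n\to\infty}B(a)\ge\mathrm P(|Z|\ge a/\sqrt2).
$$
Let $\alpha$ be half of the right-hand side. For large $n$, the bound does not reject the first data set at level $\alpha$, although $T_0>(a/3)t_\alpha$. As $a\to\infty$, we have $a\sim2\sqrt{\log(1/\alpha)}$.

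## 5 Discussion

For balanced Hilbert-norm statistics, the unbounded loss of covariance bounds can be reduced to any constant above $\sqrt{\pi/2}$, and to no constant below it unless $\mathrm P=\mathrm{NP}$. The constants in Theorem 2.3 are very large, so we do not propose Algorithm 1 as a practical procedure. The hard data sets have a small fraction of large observations, and more regular data may allow a smaller loss.

We do not determine the best loss for $q<2$, for imbalanced samples, or at levels below $e^{-cn}$. The trace norm is the most relevant of these cases for covariance data.

## A Inequalities

Throughout, $\mu$ is the uniform law on $\{\pm1\}^n$, $V=\sum_i|x_i|^2$ and $\gamma=\sqrt{2/\pi}$. We write $D$ for relative entropy, $\mathrm I$ for mutual information and $H$ for differential entropy. For a sign vector $\xi$ and a random vector $g$,
$$
\mathrm E\,D(\mathrm P_{\xi\mid g}\,\|\,\mu)=D(\mathrm P_\xi\,\|\,\mu)+\mathrm I(\xi;g).\tag{3}
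$$
The Gibbs variational principle and the Efron–Stein and Gaussian Poincaré inequalities can be found in Boucheron et al. (2013).

### A.1 An entropy inequality

**Lemma A.1.** *Let $A\subseteq\{|S|\ge1\}$ satisfy $\mu(A)\ge e^{-h}$. Put $U=S/|S|$ and $\Sigma=\mathrm E_\mu[UU^{\mathsf T}\mid A]$. Then $F_\lambda(\Sigma)\ge\lambda^2-h$ for all $\lambda\ge0$.*

*Proof.* Draw $\xi$ uniformly from $A$, and let $g=\lambda U+z$ with $z$ an independent standard normal vector. Then $\mathrm Egg^{\mathsf T}=I_d+\lambda^2\Sigma$. Since the normal law maximizes entropy for given second moments,
$$
\mathrm I(\xi;g)=H(g)-H(z)\le\tfrac12\log\det(I_d+\lambda^2\Sigma).
$$
The Gibbs variational principle, applied given $g$, yields
$$
\lambda\,\mathrm E[\langle S,g\rangle\mid g]\le D(\mathrm P_{\xi\mid g}\,\|\,\mu)+\sum_i\log\cosh(\lambda\langle x_i,g\rangle).
$$
The left side has expectation $\lambda^2\mathrm E|S|\ge\lambda^2$. By (3), the first term on the right has expectation at most $h+\mathrm I(\xi;g)$. By Jensen's inequality for $\log\cosh\sqrt s$, the sum has expectation at most $\sum_i\log\cosh(\lambda\sigma_i)$. ∎

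### A.2 A converse inequality

**Proposition A.2.** *For $0<\delta\le1/100$, there are $\eta>0$ and $h_1$, depending only on $\delta$, with the following property. Let $h\ge h_1$. Let $\Sigma$ be positive semi-definite with trace one and second largest eigenvalue at most $\eta$. If*
$$
F_\lambda(\Sigma)\ge\lambda^2-h\qquad\text{for all }0\le\lambda^2\le h/\delta,
$$
*then $Q(\gamma-6\delta)\ge e^{-(1-\delta/10)h}$.*

We construct a law $\nu$ on signs under which $|S|$ is large and whose relative entropy is below $h$. We then show that $\log(d\nu/d\mu)$ is concentrated, which turns the entropy bound into a tail bound.

*Proof.* We may delete any $x_i$ that is zero. Put
$$
\bar\gamma=(1-\delta)(\gamma-\delta),\qquad\tau_0=(1-4\delta)\bar\gamma^2 .
$$
Since $\sqrt{(1-\delta)\tau_0}\ge(1-5\delta)\bar\gamma\ge\gamma-6\delta$, it suffices to bound from below the $\mu$-probability of
$$
G=\{|S|^2\ge(1-\delta)\tau_0\}.
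$$
If $V\ge\tau_0$, then $\mathrm E_\mu|S|^4\le3V^2$ and the Paley–Zygmund inequality give $\mu(G)\ge\delta^2/3$. This is enough for large $h_1$, so assume $V<\tau_0$.

**Step 1: a family of laws.** Split off the top eigenvector to write $\Sigma=aa^{\mathsf T}+\Gamma$, where $|a|\le1$, $\Gamma a=0$ and $0\preceq\Gamma\preceq\eta I_d$. Let $w\sim N(a,\Gamma)$ and $z\sim N(0,I_d)$ be independent, and put $g=z+\lambda w$. Then $\mathrm E\langle x_i,g\rangle^2=\sigma_i^2$, with $\sigma_i$ as in (2). Define
$$
b_i=\tanh(\lambda\sigma_i),\qquad\chi(y)=\max\{-1,\min\{1,y/\delta\}\}.
$$
Given $(z,w)$, draw independent signs $\xi_i$ with means
$$
\phi_i(g)=(1-\delta)\,b_i\,\chi(\langle x_i,g\rangle/\sigma_i).
$$
Let $\nu_\lambda$ be the law of $\xi$, and let $\tau(\lambda)=\mathrm E_{\nu_\lambda}|S|^2$. The function $\tau$ is continuous, and $\tau(0)=V$.

Every normal variable $y=u+vZ$ with $v>0$ and $u^2+v^2=1$ satisfies $\mathrm E|y|\ge\gamma$. Indeed, $f(s)=\mathrm E|\sqrt s+vZ|$ has the decreasing derivative $(2\Phi(\sqrt s/v)-1)/(2\sqrt s)$, where $\Phi$ is the normal distribution function. Hence $f(u^2)\ge\mathrm Ef(u^2Z'^2)=\gamma$ for an independent standard normal $Z'$. As $y\chi(y)\ge|y|-\delta$, it follows that
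$$
\mathrm E\langle S,g\rangle\ge\bar\gamma\sum_ib_i\sigma_i.\tag{4}
$$

**Step 2: relative entropy.** Let $J(u)$ be the relative entropy of a sign with mean $u$ with respect to a fair sign. It increases with $|u|$, and it satisfies $J(u)\le u^2$ and $J(\tanh y)=y\tanh y-\log\cosh y$. By (3),
$$
D(\nu_\lambda\|\mu)\le\sum_iJ(b_i)-\mathrm I(\xi;g).\tag{5}
$$
Put $\lambda'=\lambda/\bar\gamma$. Comparison with the standard normal density gives
$$
H(g\mid\xi)=H(g-\lambda'S\mid\xi)\le\tfrac d2\log(2\pi)+\tfrac12\mathrm E|g-\lambda'S|^2 .
$$
Using $\mathrm E|g|^2=d+\lambda^2$ and (4), we obtain
$$
\mathrm I(\xi;g)\ge\tfrac12\log\det(I_d+\lambda^2\Gamma)-\frac{\lambda^2}2+\lambda\sum_ib_i\sigma_i-\frac{\lambda^2\tau(\lambda)}{2\bar\gamma^2}.
$$
Moreover, $\det(I_d+\lambda^2\Sigma)\le(1+\lambda^2)\det(I_d+\lambda^2\Gamma)$. On substitution into (5), the sums $\lambda\sum_ib_i\sigma_i$ cancel. The hypothesis on $F_\lambda$ then gives
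$$
D(\nu_\lambda\|\mu)\le h+\tfrac12\log(1+\lambda^2)+\frac{\lambda^2}2\Big(\frac{\tau(\lambda)}{\bar\gamma^2}-1\Big),\qquad 0\le\lambda^2\le h/\delta.\tag{6}
$$

**Step 3: the choice of $\lambda$.** For large $h$ we have $\frac12\log(1+h/\delta)\le h$. Relative entropy is nonnegative, so (6) at $\lambda^2=h/\delta$ gives $\tau(\lambda)\ge\tau_0$. By continuity, there is $\lambda$ with $0<\lambda^2\le h/\delta$ and $\tau(\lambda)=\tau_0$. Fix it and write $\nu=\nu_\lambda$.

Let $b=(b_1,\ldots,b_n)$. We have $\mathrm E\langle S,w\rangle\le\sqrt{\tau_0}\le\bar\gamma$ and
$$
\mathrm E\langle S,z\rangle\le\sum_ib_i|x_i|\le|b|\sqrt V\le\bar\gamma|b|.
$$
Together with (4) and $b_i\le\lambda\sigma_i$, these give $|b|^2\le\lambda\sum_ib_i\sigma_i\le\lambda(\lambda+|b|)$. Therefore
$$
|b|\le2\lambda.\tag{7}
$$
If $\lambda^2\le h/8$, then (5) and (7) give $D(\nu\|\mu)\le h/2$. Otherwise, (6) gives $D(\nu\|\mu)\le h-\delta h/4+\frac12\log(1+h/\delta)$. In both cases, for large $h$,
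$$
D(\nu\|\mu)\le(1-\delta/5)h.\tag{8}
$$

**Step 4: a lower bound on $\nu(G)$.** Let
$$
\omega=\max\Big\{\Big|\sum_iu_ix_i\Big|:\ |u_i|\le b_i\text{ for all }i\Big\},
$$
and let $u$ attain the maximum.

Suppose first that $\omega\ge12/\sqrt\delta$. Under the product law with means $\sqrt\delta\,u_i/4$, we have $|\mathrm ES|\ge3$ and $\mathrm E|S-\mathrm ES|^2\le V\le1$. Thus $|S|\ge1$ with probability at least $3/4$. By (7), the density of this law has second moment $\prod_i(1+\delta u_i^2/16)\le e^{h/4}$ under $\mu$. The Cauchy–Schwarz inequality gives $\mu(G)\ge Q(1)\ge\frac9{16}e^{-h/4}$, which is enough.

We may therefore assume that $\omega\le12/\sqrt\delta$. Under our construction, $|\mathrm E[S\mid g]|\le\omega$. Expanding the fourth power shows that $\mathrm E|S-\mathrm E[S\mid g]|^4\le4V^2\le4$. Hence $\mathrm E_\nu|S|^4\le(\omega+2)^4$, and the Paley–Zygmund inequality gives
$$
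\nu(G)\ge\frac{\delta^2\tau_0^2}{(12/\sqrt\delta+2)^4}=:2p_0.\tag{9}
$$

**Step 5: concentration of the likelihood ratio.** Let
$$
\ell(\xi)=\log\frac{\nu(\xi)}{\mu(\xi)}=\log\mathrm E_g\prod_i\big(1+\xi_i\phi_i(g)\big).
$$
Since $|\phi_i|\le(1-\delta)b_i$, changing the $i$th sign changes $\ell$ by at most
$$
\log\frac{1+(1-\delta)b_i}{1-(1-\delta)b_i}\le\frac{2b_i}\delta .
$$
The Efron–Stein inequality gives $\operatorname{Var}(\ell\mid g)\le|b|^2/\delta^2$.

The conditional mean $\mathrm E[\ell\mid g]$ is a multilinear function of $\phi_1,\ldots,\phi_n$, and its $i$th partial derivative is at most $b_i/\delta$ in absolute value. As a function of $\langle x_i,g\rangle$, the mean $\phi_i$ has Lipschitz constant at most $b_i/(\delta\sigma_i)\le\lambda/\delta$. Thus, almost everywhere, the gradient of $\mathrm E[\ell\mid g]$ has the form $\sum_ir_ix_i$ with $|r_i|\le\lambda b_i/\delta^2$. Its norm is at most $\lambda\omega/\delta^2$.

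The covariance of $g$ is at most $(1+\lambda^2\eta)I_d$. The Gaussian Poincaré inequality now gives
$$
\operatorname{Var}_\nu(\ell)\le\frac{|b|^2}{\delta^2}+(1+\lambda^2\eta)\frac{\lambda^2\omega^2}{\delta^4}\le C_\delta(h+\eta h^2),
$$
where $C_\delta$ depends only on $\delta$.

Choose $\eta$ small and $h_1$ large so that this is at most $p_0(\delta h/20)^2$. Since $\mathrm E_\nu\ell=D(\nu\|\mu)$, Chebyshev's inequality with (8) and (9) shows that
$$
\nu\big(G\cap\{\ell\le(1-3\delta/20)h\}\big)\ge p_0 .
$$
Therefore $\mu(G)\ge p_0e^{-(1-3\delta/20)h}\ge e^{-(1-\delta/10)h}$ for large $h_1$. ∎

### A.3 Balanced and independent signs

**Lemma A.3.** *Suppose that $\sum_ix_i=0$, and let $p$ be the permutation tail of $x_1,\ldots,x_n$. Let $0<\delta<1$ and $\theta=\delta^2/25$. If $V\ge2t^2$, then $p(t)\ge1/48$. If $V\le2t^2$, then*
$$
(1-2e^{-\theta^2n/2})\,p(t)\le2Q((1-\delta)t),\qquad
Q(t)\le2p((1-\delta)t)+2e^{-\theta^2n/2}.
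$$

*Proof.* We have $\mathrm ET^2=nV/(n-1)$. A balanced sign vector can be generated by pairing the indices at random and giving each pair opposite random signs. Conditioning on the pairing gives $\mathrm ET^4\le3(2V)^2$. The first claim follows from the Paley–Zygmund inequality.

For the others, let $j=\frac12\sum_i\xi_i$. Obtain $\varepsilon$ from $\xi$ by flipping $|j|$ uniformly chosen majority signs. By symmetry, $\varepsilon$ is uniform on the balanced vectors and independent of $j$. Given $(\varepsilon,j)$, the vector $\xi$ is obtained by flipping $|j|$ uniformly chosen signs among those equal to $-\operatorname{sign}(j)$.

In either direction, we start with a signed sum $W$ and flip a uniformly random fraction $f\le|j|/m$ of the indices that carry one sign $s$. Since the data are centred, the $x_i$ at all indices with sign $s$ add up to $sW/2$. The new sum $W'$ therefore satisfies
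$$
\mathrm EW'=(1-f)W,\qquad\mathrm E|W'-\mathrm EW'|^2\le4fV .
$$
If $|W|\ge t$ and $|j|\le\theta m$, then Chebyshev's inequality gives $|W'|\ge(1-\theta-4\sqrt\theta)t\ge(1-\delta)t$ with probability at least $1/2$. Finally, $\mathrm P(|j|>\theta m)\le2e^{-\theta^2n/2}$. ∎

### A.4 Known hardness results

**Theorem A.4.** *For rational vectors $y_1,\ldots,y_r$, let $M_q=\max_{\pm}\|\sum_i\pm y_i\|_{\ell^q}$.*

**a.** *For $1\le q\le2$, it is NP-hard to approximate $M_q$ within any constant factor below $1/(\gamma_1\gamma_q)$* (Briët et al., 2015, Theorem 1.3, for $q=2$; Bhattiprolu et al., 2018, Theorem 1.3).

**b.** *For $2<q<\infty$, it is NP-hard to approximate $M_q$ within any constant factor* (Bhaskara and Vijayaraghavan, 2011, Section 6).

**c.** *Under the Exponential Time Hypothesis, no polynomial-time algorithm approximates the matrix norm $\|A\|_{2\to4}$ within a constant factor* (Barak et al., 2012).

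## B Proofs of main theorems

*Proof of Theorem 2.5.* Rescale so that $t=1$. The matrices $x_ix_i^{\mathsf T}$, which are all that (2) uses, remain rational. Choose a rational $\delta\in(0,1/100]$ with $\gamma-6\delta\ge1/\rho$, and take $\eta,h_1$ from Proposition A.2. Set
$$
N=\lceil15/\eta\rceil,\qquad\Delta=\frac1{3N^4},\qquad h_2=\lceil N^3\log(2/\Delta+1)\rceil .
$$
Add zero coordinates so that $d\ge N^3$. We prove three claims about Algorithm 1.

**(i) If $Q(1)\ge e^{-h}$, it accepts.** We follow one branch. At depth $j$, we maintain an event $A_j\subseteq\{|S|\ge1\}$ with
$$
\mu(A_j)\ge e^{-h}(2/\Delta+1)^{-jN}\ge e^{-h-h_2},
$$
on which each $\langle v_l,U\rangle$, rounded towards zero to a multiple of $\Delta$, equals $s_l$. We start with $A_0=\{|S|\ge1\}$.

By Lemma A.1, $\mathrm E_\mu[UU^{\mathsf T}\mid A_j]$ satisfies the first family of constraints. It satisfies the second by the definition of $A_j$, so the node is not discarded. The $N$ new coordinates of $U$ have at most $(2/\Delta+1)^N$ joint rounded values. The most likely one defines $A_{j+1}$ and a child. The child is admissible because rounding towards zero keeps $\sum s_l^2\le1$.

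**(ii) If it accepts and $h$ is at least a constant $h_0$, then $Q(1/\rho)\ge e^{-(1-\delta/20)h}$.** Let $\Sigma_0,\ldots,\Sigma_{N^2-1}$ be the matrices found along an accepting branch, and put $s^{(j)}=\sum_{l\le jN}s_lv_l$. Divide the depths into $N$ blocks of $N$ consecutive values. Since $\sum s_l^2\le1$, there is a block, starting at some $j_0$, on which $|s^{(j)}-s^{(j_0)}|^2\le1/N$. Let $\bar\Sigma$ be the average of the $\Sigma_j$ over this block.

Take a unit vector $u\perp s^{(j_0)}$ and a depth $j$ in the block. Write $u=u_1+u_2+u_3$, where $u_1$ lies in the span of $v_1,\ldots,v_{jN}$, $u_2$ lies in the span of the next $N$ vectors, and $u_3$ is orthogonal to both spans. Then
$$
u_1^{\mathsf T}\Sigma_ju_1\le\langle s^{(j)},u\rangle^2+3\Delta N^3\le\frac2N,\qquad
u_2^{\mathsf T}\Sigma_ju_2\le|u_2|^2,\qquad
u_3^{\mathsf T}\Sigma_ju_3\le\frac2N .
$$
Hence $u^{\mathsf T}\Sigma_ju\le3(4/N+|u_2|^2)$. The vectors $u_2$ for different $j$ are projections of $u$ on mutually orthogonal subspaces. Averaging over the block therefore gives $u^{\mathsf T}\bar\Sigma u\le15/N\le\eta$. So the second eigenvalue of $\bar\Sigma$ is at most $\eta$.

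By concavity, $F_\lambda(\bar\Sigma)\ge\lambda^2-h-h_2-1$ for integers $\lambda^2\le h'/\delta$. By monotonicity, $F_\lambda(\bar\Sigma)\ge\lambda^2-h'$ for all real $\lambda^2\le h'/\delta$. Proposition A.2 gives $Q(1/\rho)\ge e^{-(1-\delta/10)h'}$. As $h'-h$ is constant, this proves the claim for a large enough integer $h_0$.

**(iii) It runs in time polynomial in $h$ and the input length.** The number of nodes is bounded in terms of $\rho$.

For Step 1, divide the slacks of the second family by $\Delta$ and take the minimum of all slacks. This is a concave function on the positive semi-definite matrices of trace one. It can be evaluated to any precision in polynomial time, and the logarithm of its Lipschitz constant is polynomially bounded. The ellipsoid method therefore finds, in polynomial time, a rational matrix in this set whose value is within $1/4$ of the maximum (Grötschel et al., 1988, Section 4.3). Evaluate that value to within $1/4$. If the result is below $-1/2$, the constraints are infeasible. Otherwise the matrix meets the stated tolerances.

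For Step 2, compress $\Sigma$ to the orthogonal complement of the current vectors. The $(N+1)$st eigenvalue of the compression is less than $1/N$. It therefore suffices to diagonalize it to within $1/N$ in operator norm and take the top $N$ directions. This can be done with an exactly orthogonal rational matrix, by writing an approximate eigenbasis as a product of Householder reflections and rounding their defining vectors. The depth is bounded, so all bit lengths stay polynomial.

**The output.** Run the algorithm for $h=h_0,\ldots,h_0+n$.

- If it never accepts, then (i) gives $Q(1)<e^{-n}<2^{-n}$. Thus $Q(1)=0$, and we return $0$.
- If it accepts at $h_0$, we return $1$. By (ii), $Q(1/\rho)\ge e^{-h_0}$.
- Otherwise, let $h$ be the first accepted value and return $e^{-(h-1)}$. By (i) and (ii),
$$
Q(1)\le e^{-(h-1)}\le e\,Q(1/\rho)^{1/(1-\delta/20)}.
$$

In each case the theorem holds with $1+c=1/(1-\delta/20)$ and a suitable $C$. ∎

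*Proof of Theorem 2.3.* By decreasing $\rho$, we may assume that $\rho=\rho'/(1-\delta)^2$ with $\rho'>\sqrt{\pi/2}$ and $\delta\in(0,1)$ rational. Let $x_i=X_i-\bar X$, which leaves $T$ unchanged, and take $\theta$ from Lemma A.3.

If $2e^{-\theta^2n/2}>1/2$, return $1$. This case is covered by the term $Ce^{-cn}$. If $V\ge2(t/\rho)^2$, also return $1$, since then $p(t/\rho)\ge1/48$.

Otherwise, return $\hat p(t)=4\hat Q((1-\delta)t)$, using Theorem 2.5 with $\rho'$. Lemma A.3 gives $p(t)\le\hat p(t)$. Applied at the threshold $(1-\delta)t/\rho'\ge t/\rho$, it also gives
$$
\hat p(t)\le4C\,Q\big((1-\delta)t/\rho'\big)^{1+c}\le4C\big(2p(t/\rho)+2e^{-\theta^2n/2}\big)^{1+c}.
$$
Adjusting the constants completes the proof. ∎

*Proof of Theorems 2.2 and 2.8.* Consider first the $\ell^q$ norm. Choose $\rho<\rho_1<\rho_2$ such that $\rho_2$ is a hard factor in Theorem A.4. Given $y_1,\ldots,y_r\in\mathbb Q^d$, not all zero, let $M=\max_\pm\|\sum_i\pm y_i\|$. Choose a sufficiently large $n=2m$, polynomial in $r$, with $m\ge4r$ and $n^\beta\ge3r$.

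Let $Y_i=Y_{m+i}=y_i/2$ for $i\le r$, and let all other $Y_i$ be zero. Let $\varepsilon^0$ be the observed labelling. For a rational $a>0$, define
$$
X_i=(Y_i,\ a\varepsilon_i^0/n)\in\mathbb Q^{d+1}.
$$
Then $T_0=a$, and every balanced $\varepsilon$ satisfies
$$
\Big\|\sum_i\varepsilon_iY_i\Big\|\le T\le M+\frac am\Big|\sum_{i\le m}\varepsilon_i\Big| .
$$

If $M\ge a$, then prescribing $2r$ of the signs forces $T\ge T_0$. Hence
$$
p(T_0)\ge\Big(\frac{m-2r}n\Big)^{2r}\ge16^{-r}\ge\exp(-n^\beta).
$$

If $M\le a/\rho_1$, put $\kappa=1/\rho-1/\rho_1$. Then $T\ge T_0/\rho$ forces $|\sum_{i\le m}\varepsilon_i|\ge\kappa m$. The inequality of Hoeffding (1963) for sampling without replacement gives
$$
p(T_0/\rho)\le2e^{-\kappa^2n/4}\le e^{-\kappa^2n/8}
$$
for large $n$.

An algorithm for (1) with $c=\kappa^2/8$ would therefore distinguish $a\le M$ from $a\ge\rho_1M$. Let $L$ be the largest absolute entry of the $y_i$, so that $L\le M\le rdL$. Run the algorithm on a geometric grid of values of $a$ covering this interval, with rational ratio in $(1,\rho_2/\rho_1]$. The largest $a$ reported to be of the first kind satisfies $a/\rho_1<M\le a\rho_2/\rho_1$. This approximates $M$ within $\rho_2$, a contradiction.

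For Schatten norms with $q<\infty$, use diagonal matrices. Adding the same large multiple of the identity to every observation makes them positive definite and does not change $T$.

For the operator norm, the same reduction applies to symmetric matrices $y_i$, with $a\varepsilon_i^0/n$ appended as a diagonal block. The map
$$
y\mapsto\begin{pmatrix}0&y\\y^{\mathsf T}&0\end{pmatrix}
$$
is an isometry from the Euclidean norm to the operator norm, which gives the factor $\sqrt{\pi/2}$.

For the final claim, let $A$ have rows $a_i$. Take a four-wise independent family of sign vectors $v_1,\ldots,v_r$ of polynomial size (Alon et al., 1986), and set $y_j=r^{-1}\sum_iv_{ji}a_ia_i^{\mathsf T}$. Then
$$
M=\max_{|u|=1}\frac1r\sum_{j=1}^r\Big|\sum_iv_{ji}\langle a_i,u\rangle^2\Big| .
$$
For uniform $j$, the inner sum has second moment $\|Au\|_{\ell^4}^4$ and fourth moment at most $3\|Au\|_{\ell^4}^8$. Hölder's inequality gives $3^{-1/2}\|A\|_{2\to4}^2\le M\le\|A\|_{2\to4}^2$, so Theorem A.4c applies. ∎

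*Proof of Corollary 2.4.* For $\rho>\sqrt{\pi/2}$, use $\hat p(T_0)$ from Theorem 2.3, and return $1$ if $T_0=0$. Suppose that $T_0>\rho t_\alpha$ and $\alpha\ge e^{-cn/2}$. Then $\hat p\le C\alpha^{1+c}+C\alpha^2$, which is at most $\alpha$ once $\alpha$ is below a constant.

Conversely, suppose that a test has loss $\rho<\sqrt{\pi/2}$, where we may assume $\rho\ge1$. Take $\beta=1/2$ and $\alpha=\frac12\exp(-\sqrt n)$. For large $n$, the test returns at least $2\alpha$ on data of the first kind in (1) and at most $\alpha$ on data of the second kind. This contradicts Theorem 2.2. ∎

*Proof of Theorem 3.1.* The statistic is the Euclidean norm of a balanced signed sum of $n$ vectors in $\mathbb R^{\binom k2}$. Hence Theorem 2.3 applies directly.

For the lower bound, keep the notation of the proof of Theorem 2.2 with $q=2$. Fix $0<\zeta<\kappa$ with $(1+\zeta)\rho_2<\sqrt{\pi/2}$, and put $d'=d+1$. Define $Z_1,\ldots,Z_m\in\mathbb Q^{d'}$ by
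$$
Z_l=(y_l/2,\ a/m),\qquad Z_{r+l}=(-y_l/2,\ a/m)\qquad(l\le r),
$$
and $Z_l=(0,a/m)$ for $l>2r$. For $i\le d'$, let sample $i$ consist of the $i$th coordinates of $Z_1,\ldots,Z_m$. Follow these with $K=\lceil16d'/\zeta^2\rceil$ samples that are identically zero.

With $u=\sum_l\varepsilon'_lZ_l$ and $v=\sum_l\varepsilon''_lZ_l$, we have
$$
T^2=K|u|^2+\sum_{i<j\le d'}(u_i+v_j)^2,\qquad T_0^2=(K+d)a^2 .
$$
Since $|u|,|v|\le M+a$, it follows that
$$
|u|\le\frac T{\sqrt K}\le|u|+\frac\zeta2(M+a),\qquad a\le\frac{T_0}{\sqrt K}\le(1+\zeta)a .
$$
If $M\ge(1+\zeta)a$, then prescribing $2r$ signs again forces $T\ge T_0$. If $M\le a/\rho_1$, then $T\ge T_0/\rho$ forces $|\sum_l\varepsilon'_l|\ge(\kappa-\zeta)m$. The same probability bounds and grid search show that an algorithm for (1), with $c=(\kappa-\zeta)^2/8$, would approximate $M$ within $(1+\zeta)\rho_2<\sqrt{\pi/2}$. This contradicts Theorem A.4a. ∎
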